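# A finite horizon for the posterior divergence time of two rearranged genomes

Claude

*Autonomous unpublished manuscript*

*Keywords:* Bayesian estimation; Genome rearrangement; Word counts; Phase transition

**Abstract**

Two copies of a random circular sequence of length $k$ evolve for a total time $T$. They undergo stationary, reversible, strand-symmetric substitutions with rate matrix $Q$. They also undergo uniformly placed inversions, and possibly transpositions, which break each adjacency at a fixed rate $\rho>0$. The rates are known, but the correspondence between sites is not. We show that, as $k\to\infty$, there is a sharp transition at the finite time $T_*$ given by $\operatorname{tr}e^{2T_*Q}=e^{2\rho T_*}$. Below $T_*$, word counts estimate $T$ with an error that is polynomially small in $k$. Above $T_*$, no method can estimate $T$ consistently, or distinguish the sequences from unrelated ones with vanishing error. For such data, and for saturated data, we find the limit law of the posterior under an exponential prior. It is determined by word counts, and the posterior mean stays bounded in probability.

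## 1. Introduction

Suppose that two copies of a random circular sequence of length $k$ each evolve for time $T/2$. Letters change at individual sites, and from time to time a segment is cut out and put back reversed, or in another place. We are shown the two resulting sequences, but are not told which sites correspond. How large can $T$ be if we are still to estimate it?

This question arises in dating the divergence of two species from their genomes. Without rearrangements, every fixed $T$ can be estimated from long enough sequences. For the two-state symmetric model with an exponential prior, Mihaescu and Steel [1] showed that posterior estimates of $T$ are at most of order $\log k$, and reach this order on saturated data. Their aim was to learn what sequence length is needed to see far into the past. We show that once inversions occur at a fixed positive rate per site, there is a time beyond which no length suffices, and we determine this time exactly.

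Our model is as follows. The alphabet has $q\ge2$ letters and a complementation involution $c\mapsto\bar c$, which may be the identity. A *genome* is a circular word of length $k$, taken up to rotation and reverse complementation. Sites mutate independently according to an irreducible reversible rate matrix $Q$ with $Q(\bar c,\bar c')=Q(c,c')$. The ancestral letters are independent, with the stationary law $\pi$ of $Q$. Rearrangements follow the generalized Nadeau–Taylor model [2,3]:

- At total rate $k\rho_2/2$, two uniformly chosen adjacencies are cut, and one of the two segments is reverse complemented (an inversion).
- At total rate $k\rho_3/3$, three uniformly chosen adjacencies are cut, and the segments $ABC$ are rejoined as $ACB$ (a transposition). With some fixed probability, a uniformly chosen one of the three is also reverse complemented.

The rates $\rho_2>0$, $\rho_3\ge0$ and $Q$ are known and do not depend on $k$. Each adjacency is cut at rate $\rho=\rho_2+\rho_3$, and no move restores an adjacency that it has just cut.

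The process is reversible, so we may regard one observed genome $Y$ as having evolved from the other, $X$, for time $T$. Write $\mathbb P_t$ for the law of $(X,Y)$ when $T=t$, and $\mathbb P_\infty$ for the law of two independent genomes. The prior $\Psi$ on $T$ is exponential with rate $\psi>0$. The function
$$\Lambda(t)=e^{-2\rho t}\operatorname{tr}e^{2tQ}$$
decreases strictly from $q$ to $0$. Define the *horizon* $T_*$ by $\Lambda(T_*)=1$.

We show that word counts estimate $\min(T,T_*)$ consistently (Theorem 1). Our main result is the converse, which applies to every method (Theorem 4). The laws $\mathbb P_t$ with $T_*<t\le\infty$ are mutually contiguous: events whose probability tends to $0$ under one of them do so under all. In this range, word counts are asymptotically sufficient and the posterior has an explicit, non-degenerate limit. It follows that the attachment points of a tree edge longer than $T_*$ cannot be estimated consistently (Corollary 6).

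For the substitution model of [1], the horizon solves $1+e^{-4T_*}=e^{2\rho T_*}$, so that
$$T_*=\tfrac14\left[\log(1/\rho)-\log\log(1/\rho)+\log2\right]+o(1)\qquad(\rho\to0).$$
Thus $\log(1/\rho)$ takes over the role of $\log k$.

The posterior bounds of [1], and the recent bounds for dependent sites in [4], assume aligned sequences. Work on rearrangement distances generally assumes distinguishable genes [3]. In that setting, random inversions need of order $k\log k$ moves to mix [5], which is again a logarithmic time, and the transition at about $k/2$ moves studied in [6] concerns the parsimony estimate. For unaligned sequences with insertions and deletions, which preserve the order of sites, consistent distance estimates are known [7].

Our estimator is a weighted version of the centred word-count statistics of [8]. Its word length grows with $k$; counts of a fixed length are known to be inadequate even without rearrangements [9]. The form of Theorem 4 parallels contiguity theorems for random graphs [10,11], with words in place of short cycles. The sources of our techniques are credited in Section 4.

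## 2. Estimates of $T$ from word counts

Let $f_0=1,f_1,\dots,f_{q-1}$ be an orthonormal eigenbasis of $Q$ in $L^2(\pi)$, with each function even or odd under complementation. Write the eigenvalues as $-\gamma_i$, where $0=\gamma_0<\gamma_1\le\cdots\le\gamma_{q-1}$. For a string of indices $a=(a_1,\dots,a_\ell)$, put
$$f_a(x)=\prod_i f_{a_i}(x_i),\qquad \gamma_a=\sum_i\gamma_{a_i}.$$

For each $a$ with $a_1,a_\ell\ne0$, add $f_a$ to its composition with reverse complementation. Discard zero functions, normalize, and remove duplicates up to sign. This gives an orthonormal set $\mathcal W_\ell$ of functions on words of length $\ell$. Each has mean zero in its first letter and in its last letter. Let $\mathcal W=\bigcup_\ell\mathcal W_\ell$. For $g\in\mathcal W_\ell$ arising from $a$, set
$$\alpha_g=\gamma_a+\rho(\ell-1),\qquad \xi_g(X)=k^{-1/2}\sum_I g(X_I),$$
where $I$ runs over the $k$ windows of $\ell$ consecutive sites.

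Fix $t>0$ and let $\tau=\operatorname{tr}e^{2tQ}>1$. For $\ell\ge2$, the weights $e^{-2t\gamma_a}$ of the strings with non-zero ends sum to $(\tau-1)^2\tau^{\ell-2}$. Palindromes contribute at most $\tau^{(\ell+1)/2}$, and the remaining strings give one function per pair. Hence, for some $c(t)>0$,
$$\sum_{g\in\mathcal W_\ell}e^{-2t\alpha_g}\sim c(t)\Lambda(t)^\ell\qquad(\ell\to\infty).\tag{1}$$

Define
$$S_\ell=\sum_{g\in\mathcal W_\ell}e^{-T_*\alpha_g}\xi_g(X)\xi_g(Y),\qquad m_\ell(t)=\sum_{g\in\mathcal W_\ell}e^{-(T_*+t)\alpha_g}.$$

**Theorem 1.** *Let $\ell=\lfloor c\log k\rfloor$ for a sufficiently small constant $c>0$. Let $\hat T$ be the point of $[0,T_*]$ at which $m_\ell$ is closest to $S_\ell$.*

(i) *For each fixed $T\in[0,\infty]$, $\hat T\to\min(T,T_*)$ in $\mathbb P_T$-probability. If $T<T_*$, then $\hat T-T=O_P(k^{-b})$ for some $b=b(T)>0$.*

(ii) *There are events $A_k$, determined by word counts, such that $\mathbb P_\infty[A_k]\to1$ and $\sup_{t\le T_*}\mathbb P_t[A_k]\to0$.*

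The proof uses a normal approximation. Under the law $\mathbb G_t$, let $(Z_g,Z'_g)_{g\in\mathcal W}$ be independent bivariate normal pairs with standard marginals and correlation $e^{-t\alpha_g}$.

**Lemma 2.** *For each $p$ there is a constant $C$ with the following property. Take a product of at most $p$ variables $\xi_g(X),\xi_g(Y)$, with word lengths at most $\ell\le\log k$. Its expectation under $\mathbb P_t$ is within $C^\ell(1+t)k^{-1/2}$ of the corresponding moment under $\mathbb G_t$. For $t=\infty$ this holds without the factor $1+t$.*

**Proof.** The case $t=\infty$ follows from $t=0$ by independence, so let $t<\infty$. Condition on the rearrangements. The sites then carry independent pairs of letters.

Expand the product as a sum over windows, viewed as sets of sites. A term has mean zero unless every window meets another. Each window meets $O(\ell^2)$ windows of a given length, and $|g|\le C^\ell$. So the terms containing a connected group of three or more windows contribute $O(C^\ell k^{-1/2})$. Up to an error of this size, the conditional moment is the sum over pairings of products of conditional covariances. These covariances are bounded by $C^\ell$, so it suffices to approximate them in $L^1$.

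Two windows contribute to a covariance only if each contains both end sites of the other. Within one genome, the covariance of $\xi_g$ and $\xi_{g'}$ is therefore $\mathbf 1\{g=g'\}$.

Now fix a window $I$ of $X$. Say that a cut is *near* if it is within distance $\ell$ of $I$ in the current genome. Call a move *exceptional* if it has two near cuts, or if it has a near cut and two of its cuts are within distance $\ell$ of each other. Exceptional moves occur at rate $O(\ell^4/k)$.

Until one occurs, sites of $I$ that have been separated by a cut stay more than $\ell$ apart. To see this, consider the first move after which two such sites are joined by a path of length at most $\ell$. This path must contain a new adjacency. If it contains exactly one, the two ends of that adjacency come from different cuts, both near. If it contains more, then one cut was near and two cuts were within distance $\ell$. In both cases the move is exceptional.

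Thus, apart from an expected fraction $O(t\ell^4/k)$ of windows, $I$ contributes to the covariance of $\xi_g(X)$ and $\xi_{g'}(Y)$ only if it was never cut. It then contributes $k^{-1}e^{-t\gamma_a}\mathbf 1\{g=g'\}$, where $g$ arises from $a$.

Finally, any given $n$ adjacencies are first cut at rate $\rho n+O(n^2/k)$. Apply this to one window and to two disjoint windows. It shows that the fraction of uncut windows of length $j\le\ell$ differs from $e^{-\rho t(j-1)}$ by $O(\ell\sqrt{(1+t)/k})$ in $L^2$. This gives the required covariance. □

**Proof of Theorem 1.** Since $|\mathcal W_\ell|\le q^\ell$, we can choose $c$ so small that the errors from Lemma 2 total $o(1)$ in the means and variances below. Under $\mathbb G_t$, the products $Z_gZ'_g$ are independent and have variance at most $2$. By (1), $m_\ell(T_*)$ converges to a positive constant. Hence
$$S_\ell=m_\ell(T)+O_P(1).$$

If $T<T_*$, then $m_\ell(T)\asymp\Lambda((T+T_*)/2)^\ell$ grows as a positive power of $k$. Since $(\log m_\ell)'\le-\gamma_1$, the error bound follows. If $T\ge T_*$, then $S_\ell=O_P(1)$, whereas $m_\ell(t)\to\infty$ for each $t<T_*$. So $\hat T\to T_*$.

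For (ii), put $S=\sum_{j\le\ell}S_j$ and $V=\sum_{j\le\ell}m_j(T_*)$, so that $V\to\infty$. The mean of $S$ is zero under $\mathbb P_\infty$, and is at least $V-o(1)$ uniformly for $t\le T_*$. In both cases its variance is at most $2V+o(1)$. Take $A_k=\{S<V/2\}$ and apply Chebyshev's inequality. □

**Corollary 3.** *Draw $T$ from $\Psi$, the data from $\mathbb P_T$, and $T'$ from the posterior. Then $\mathbb P[T<T_*,\ |T'-T|>\epsilon]\to0$ for every $\epsilon>0$.*

**Proof.** By Theorem 1 and dominated convergence, $\min(T,T_*)-\hat T\to0$ in probability. Since $(T',X,Y)$ has the same law as $(T,X,Y)$, this also holds with $T'$ in place of $T$. Hence $\min(T',T_*)-\min(T,T_*)\to0$ in probability, which gives the claim. □

## 3. The posterior for the case where $T>T_*$ (including random sequences)

Let $L_t=\mathrm d\mathbb P_t/\mathrm d\mathbb P_\infty$ be the likelihood ratio of the full data. For $t>T_*$, put $r_g=e^{-t\alpha_g}$ and
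$$\mathcal L_t=\prod_{g\in\mathcal W}\frac1{\sqrt{1-r_g^2}}\exp\left(\frac{2r_gZ_gZ'_g-r_g^2\big(Z_g^2+Z_g'^{\,2}\big)}{2(1-r_g^2)}\right).\tag{2}$$

Under $\mathbb G_\infty$, the factors are independent and positive, with mean $1$ and second moment $(1-r_g^2)^{-1}$. By (1), $\sum_g r_g^2<\infty$. So the product converges almost surely and in $L^2$, and it is almost surely positive by the zero–one law. It equals $\mathrm d\mathbb G_t/\mathrm d\mathbb G_\infty$.

**Theorem 4.**

(i) *For each $t\in(T_*,\infty)$, the law of $(\xi(X),\xi(Y),L_t)$ under $\mathbb P_\infty$ converges to that of $(Z,Z',\mathcal L_t)$ under $\mathbb G_\infty$, in the product topology. Any two of the laws $\mathbb P_t$ with $T_*<t\le\infty$ are mutually contiguous as $k\to\infty$.*

(ii) *Fix $T\in(T_*,\infty]$. Under $\mathbb P_T$, the posterior density converges in law, as an element of $L^1(0,\infty)$, to*
$$t\longmapsto\frac{e^{-\psi t}\mathcal L_t\,\mathbf 1\{t>T_*\}}{\int_{T_*}^\infty e^{-\psi u}\mathcal L_u\,\mathrm du},$$
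*where $(Z,Z')$ has law $\mathbb G_T$. The posterior mean is bounded in probability.*

By (i), no estimator is consistent at two different times above $T_*$, and no test separates such a time from $\infty$ with both errors tending to zero. Part (i) also shows that word counts are asymptotically sufficient. If (2) is restricted to words of length at most $R$ and evaluated at $(\xi(X),\xi(Y))$, it approximates $L_t$ in probability as $k\to\infty$ and then $R\to\infty$.

The main step is the following approximation, which we prove in Section 4.

**Proposition 5.** *Fix $T_*<t_1<t_2<\infty$ and $\eta>0$. Every sequence of lengths $k\to\infty$ has a subsequence along which*
$$\limsup_k\sup_{t_1\le t\le t_2}\mathbb E_\infty\big|L_t-\Phi_t(\xi(X),\xi(Y))\big|\le\eta.$$
*Here $\Phi_t(z,z')=\sum_{i=1}^N e^{-t\theta_i}p_i(z)p_i(z')$, for some numbers $\theta_i\ge0$ and polynomials $p_i$ that do not depend on $k$.*

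**Proof of Theorem 4.** Pass to such a subsequence. Let $\varphi$ be a continuous function of finitely many coordinates, with $|\varphi|\le1$. For $t\in[t_1,t_2]$,
$$\big|\mathbb E_t[\varphi]-\mathbb E_\infty[\varphi\Phi_t]\big|\le\eta+o(1).$$
Lemma 2 gives convergence in law and of all moments. In the limit, therefore, $|\mathbb E[\varphi(\mathcal L_t-\Phi_t)]|\le\eta$ under $\mathbb G_\infty$. Taking the supremum over $\varphi$ gives $\mathbb E|\mathcal L_t-\Phi_t|\le\eta$.

The function $t\mapsto\Phi_t$ depends continuously on finitely many coordinates, and $\eta$ and the original sequence were arbitrary. So under $\mathbb P_\infty$ we have joint convergence in law of $(\xi(X),\xi(Y))$, of any single $L_T$ with $T>T_*$, and of $t\mapsto L_t$ in $L^1[t_1,t_2]$.

The posterior is proportional to $L_t\,\mathrm d\Psi(t)$. By Theorem 1(ii),
$$\mathbb E_\infty\Big[\mathbf 1_{A_k}\int_0^{T_*}L_t\,\mathrm d\Psi(t)\Big]\le\sup_{t\le T_*}\mathbb P_t[A_k]\to0,$$
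so the integral over $[0,T_*]$ tends to zero in probability. Over $(T_*,t_1)\cup(t_2,\infty)$, the integrals of $L_t$ and of $\mathcal L_t$ have expectation equal to the prior mass of that set, which can be made arbitrarily small.

The limiting normalizing constant is almost surely positive, so the posterior converges as claimed when $T=\infty$. Its mean is bounded in probability because $\mathbb E_\infty\int tL_t\,\mathrm d\Psi(t)=1/\psi$.

Finally we use Le Cam's first and third lemmas [12, Chapter 6]. If a statistic and a likelihood ratio converge jointly in law, and the limiting ratio is positive with mean $1$, then the two sequences of measures are mutually contiguous. The limit law of the statistic under the alternative is obtained by weighting with the limiting ratio. Weighting $\mathbb G_\infty$ with $\mathcal L_T$ gives $\mathbb G_T$, which completes the proof. □

**Corollary 6.** *Let genomes evolve from stationarity along either of two fixed edge-weighted trees with the same leaves. Suppose that each tree has an edge longer than $T_*$, and that deleting these edges leaves the same pair of weighted subtrees, after suppressing vertices of degree two. Then the two laws of the leaf genomes are mutually contiguous. In particular, if the topologies differ, no method recovers both with probability tending to $1$.*

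**Proof.** In either tree, compare the law of the genomes at all vertices with the law in which the two subtrees evolve independently. The likelihood ratio is $L_t$, evaluated at the ends of the deleted edge, where $t$ is the length of that edge. By Theorem 4(i) and Le Cam's first lemma, these laws are mutually contiguous. Contiguity passes to the leaves, where the independent laws for the two trees coincide. □

## 4. Bounds on the likelihood ratio

A direct second moment argument cannot prove Proposition 5. The event that no rearrangement occurs already gives
$$\mathbb E_\infty L_t^2\ge(2k)^{-1}\big(e^{-\rho t}\operatorname{tr}e^{2tQ}\big)^k,$$
which is exponentially large just above $T_*$. Instead we count the slow eigenfunctions (Lemmas 7 and 8), remove the fast ones by an entropy bound (Lemma 9), and identify the slowest ones with polynomials in word counts (Lemma 10).

Label the sites and give each site two ends. An *arrangement* $G$ is a set of $k$ adjacencies (pairs of ends) that joins the sites into one circle. Let $\mathcal G_k$ be the set of arrangements. A genome is then an orbit of pairs $(G,x)$, where $x$ lists the letters. The group acts by relabelling sites and by flipping them; a flip exchanges the ends of a site and complements its letter. Functions of the genome are the *invariant* functions of $(G,x)$.

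At stationarity, $G$ is uniform and independent of $x$. Norms below are $L^2$ norms at stationarity. The generator is $\mathcal R+\mathcal S$, where $\mathcal R$ rearranges $G$ and $\mathcal S$ mutates $x$. These operators are self-adjoint and commute. Choose an orthonormal basis $(\phi_i)$ of the invariant functions consisting of joint eigenfunctions, with $(\mathcal R+\mathcal S)\phi_i=-\theta_i\phi_i$. Then
$$L_t(X,Y)=\sum_i e^{-t\theta_i}\phi_i(X)\phi_i(Y).$$

Let $\mathcal E(f)=-\langle f,\mathcal Rf\rangle$, and let $\lambda_k$ be the spectral gap of $\mathcal R$ on all functions on $\mathcal G_k$. It is positive, since inversions connect $\mathcal G_k$.

Reveal the adjacencies of $G$ in uniformly random order, giving sets $F_0\subset F_1\subset\cdots\subset F_k=G$. Given $F_{k-D}$, the sites form $D$ paths and $G$ is uniform on a copy of $\mathcal G_D$. Cuts chosen uniformly among $D$ uniformly chosen adjacencies are themselves uniform. So $\mathcal E(f)$ is $k/D$ times the average Dirichlet form on these copies, and for $3\le D\le k$,
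$$\mathcal E(f)\ge\frac kD\,\lambda_D\Big(\|f\|^2-\big\|\mathbb E[f\mid F_{k-D},x]\big\|^2\Big).\tag{3}$$

The first lemma uses induction on the size, in the manner of [13]. The exact gap for unsigned reversals of a line was found in [14].

**Lemma 7.** $\liminf_{k\to\infty}\lambda_k\ge\rho$.

**Proof.** Let $f$ be a unit eigenfunction on $\mathcal G_k$ for the gap. For each of the $2k(k-1)$ possible adjacencies $e$, put $w(e)=\mathbb E[f\mid e\in G]$, and let $\|w\|^2$ be the average of $w(e)^2$. Taking $D=k-1$ in (3) gives
$$\lambda_k\ge\frac k{k-1}\lambda_{k-1}(1-\|w\|^2).\tag{4}$$

Let $U(G)=\sum_{e\in G}w(e)$, so that $\langle f,U\rangle=k\|w\|^2$. We have
$$\mathcal RU=-\rho U+V,\qquad V=\sum_e w(e)\beta_e,$$
where $\beta_e(G)$ is the rate at which $e$ is created. Creating $e$ requires two specified cuts, so $\beta_e\le2\rho/(k-1)$.

We claim that $\|V\|\le C\|w\|$. Fix $e$, and set aside the four adjacencies that join the same two sites as $e$. The other adjacencies $e'$ fall into three classes: those that share an end with $e$, those that use the opposite end of one of its sites, and those that share no site with it. By symmetry, $\mathbb E[\beta_e\beta_{e'}]$ is constant on each class.

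Since $\mathbb Ef=0$, the sum of $w$ over all adjacencies containing a given end is zero. Hence the sum of $w$ over each class is a linear combination, with bounded coefficients, of its four values that were set aside. It follows that
$$\|V\|^2\le Ck^{-2}\sum_e w(e)^2,$$
which proves the claim.

By self-adjointness,
$$(\rho-\lambda_k)\,k\|w\|^2=\langle f,V\rangle\le C\|w\|.$$
If $\lambda_k\le\rho-\epsilon$, this gives $\|w\|\le C/(\epsilon k)$. So by (4), for all large $k$,
$$\lambda_k\ge\min\Big\{\rho-\epsilon,\ \Big(1+\frac1{2k}\Big)\lambda_{k-1}\Big\}.$$
Since $\sum1/k$ diverges, eventually $\lambda_k\ge\rho-\epsilon$. □

The next proof applies the local-to-global eigenvalue comparison of Kaufman and Oppenheim [15] and Alev and Lau [16] to invariant functions.

**Lemma 8.** *For each $t>T_*$ there are $\delta>0$ and $C$ such that, for all large $k$,*
$$\sum_{\theta_i\le\delta k}e^{-2t\theta_i}\le C.$$

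**Proof.** Choose $\rho'\in(0,\rho)$ so that $z=e^{-2\rho't}$ satisfies $z\tau<1$, where $\tau=\operatorname{tr}e^{2tQ}$. Let $H_j(s)$ be the space of invariant functions of $(F_j,x)$ on which $\mathcal S=-s$. Let $\partial_j:H_j(s)\to H_{j-1}(s)$ be conditional expectation, and put
$$N_j=j(1-\partial_j^*\partial_j).$$

Take $1\le j\le k-2$ and condition on $F_{j-1}$, which leaves $d=k-j+1$ paths. The next two adjacencies $e,e'$ form a uniform pair, subject to sharing no end and closing no cycle. The matrix of allowed pairs is
$$\mathbf 1\mathbf 1^{\mathsf T}-A^{\mathsf T}A+\mathrm{Id}-\sigma.$$
Here $A$ is the incidence matrix of ends and adjacencies, and $\sigma$ is the permutation sending an adjacency to the one that joins the opposite ends of the same two paths.

The row sums are $2(d-1)(d-2)$, and the eigenvalues on $\mathbf 1^\perp$ are at most $2$. After normalization, the second eigenvalue is therefore at most
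$$\kappa_j=\frac1{(k-j)(k-j-1)}.$$
For $h\in H_j(s)$ this gives
$$\begin{aligned}(j+1)\|\partial_{j+1}^*h\|^2&=\|h\|^2+j\,\mathbb E\big[h(F_{j-1}\cup e,x)\,h(F_{j-1}\cup e',x)\big]\\&\le\|h\|^2+j\big(\kappa_j\|h\|^2+(1-\kappa_j)\|\partial_jh\|^2\big).\end{aligned}$$
Equivalently,
$$(j+1)(1-\partial_{j+1}\partial_{j+1}^*)\ge(1-\kappa_j)N_j.$$
The operator on the left has the same eigenvalues below $j+1$ as $N_{j+1}$, with the same multiplicities.

Since $\partial_{n+1}$ has rank at most $\dim H_n(s)$, the operator $N_{n+1}$ has at most that many eigenvalues below $n+1$. Also $\prod_{i<j}(1-\kappa_i)\ge1-1/(k-j)$. By induction and the min–max principle, for $n<j<k$ the operator $N_j$ has at most $\dim H_n(s)$ eigenvalues below $(n+1)(1-1/(k-j))$. So on a subspace of $H_j(s)$ of codimension at most $\dim H_n(s)$,
$$\|\partial_jh\|^2\le\exp\Big(-\frac{n+1}k\Big(1-\frac1{k-j}\Big)\Big)\|h\|^2.$$

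For $n\le k-D$, apply this at the levels $k-D<j<k$, and use $\|\partial_k\|\le1$ and (3). On a subspace of $H_k(s)$ of codimension at most $D\dim H_n(s)$, we obtain
$$\mathcal E(f)\ge\frac kD\,\lambda_D\Big(1-e^{-(n+1)(D-2-\log D)/k}\Big)\|f\|^2.$$
By Lemma 7 we can fix a large $D$, and then a small $\delta'>0$, so that the right side is at least $\rho'(n+1)\|f\|^2$ for all $n\le\delta'k$ and large $k$. For these $n$, the operator $-\mathcal R$ has at most $D\dim H_n(s)$ eigenvalues below $\rho'(n+1)$ on $H_k(s)$.

Put $\delta=\rho'\delta'$, and group the eigenvalues of $-\mathcal R$ into the intervals $[\rho'n,\rho'(n+1))$. Then
$$\sum_{\theta_i\le\delta k}e^{-2t\theta_i}\le D\sum_{n<k}\sum_s z^ne^{-2ts}\dim H_n(s).\tag{5}$$

The space $H_n(s)$ is spanned by the orbit sums of the functions $\mathbf 1\{F_n=F\}f_a(x)$ with $\gamma_a=s$. Up to sign, such a sum is determined by the multiset of index strings along the paths of $F$. One-site paths with index $0$ can be omitted, since their number is determined by the rest. A string $a$ of length $|a|$ uses $|a|-1$ adjacencies. So the double sum in (5) is at most
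$$\prod_{a\ne(0)}\big(1-z^{|a|-1}e^{-2t\gamma_a}\big)^{-1},$$
where the product is over non-empty strings. It does not depend on $k$, and it converges because $\sum_\ell z^{\ell-1}\tau^\ell<\infty$. □

Let $\mathcal I(t)=\mathbb E_t\log L_t$ be the mutual information of $X$ and $Y$. We bound it by revealing one adjacency at a time, as in proofs of entropy decay for random transpositions [17].

**Lemma 9.** *For every fixed $t>0$, $\mathcal I(t)=o(k)$.*

**Proof.** Let $(G,y)$ be a uniformly chosen labelled version of $Y$. Given $X$, it has the invariant density $h=L_t(X,\cdot)$ with respect to the stationary law. Let $G'$ be obtained from $G$ by a uniform inversion, and put
$$\Delta=\mathbb E_t\log\frac{h(G,y)}{h(G',y)}.$$
Each kind of move contributes a non-negative amount to $-\mathcal I'(t)$, so $-\mathcal I'(t)\ge k\rho_2\Delta/2$.

Let $\mathcal I_j$ be the mutual information of $X$ and $(F_j,y)$, so that $\mathcal I_k=\mathcal I_{k-1}=\mathcal I(t)$. We claim that
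$$\mathcal I_{j+1}-\mathcal I_j\le\Delta+\log2.\tag{6}$$

Let $d=k-j\ge2$. We may obtain $F_{j+1}$ by choosing a free end $o$ of $F_j$ uniformly and revealing its partner. Let $\mu$ be the law of this partner given $(X,y,F_j,o)$. Without conditioning on $X$, the partner is uniform on $2d-2$ ends. So the left side of (6) is at most $\mathbb E\,\mathrm{KL}(\mu\,\|\,\text{uniform})$.

Generate $G'$ by cutting at $o$ and at a second, uniformly chosen adjacency outside $F_j$. Unconditionally, this is a uniform inversion. Let $\mu'$ be the conditional law of the new partner of $o$. Different second cuts give different partners, so $\mu'\le1/(d-1)$ pointwise. Hence
$$\mathrm{KL}(\mu\,\|\,\text{uniform})\le\mathrm{KL}(\mu\,\|\,\mu')+\log2.$$
By data processing, $\mathrm{KL}(\mu\,\|\,\mu')$ is at most the conditional divergence of the law of $(G,G')$ from that of $(G',G)$. Given $(F_j,o)$ the move is symmetric, so this divergence has expectation $\Delta$. This proves (6).

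Now fix $\epsilon\in(0,1)$ and let $D=\lceil\epsilon k\rceil$. By invariance, $\mathcal I_{k-D}$ is at most the entropy of the multiset of segments obtained by cutting $Y$ at $D$ random places. For fixed $R$, the counts of the segments of length at most $R$ have entropy $O(\log k)$. The longer segments have expected total length at most $k(R+1)(1-\epsilon)^R$, and can be listed with a bounded number of bits per letter. Since $R$ is arbitrary, $\mathcal I_{k-D}=o(k)$, uniformly in $t$.

Summing (6) over the last $D$ levels gives
$$\mathcal I(t)\le\lceil\epsilon k\rceil\Big(\log2-\frac{2\mathcal I'(t)}{k\rho_2}\Big)+o(k).$$
The function $\mathcal I$ is non-increasing and $\mathcal I(0)\le k\log q$. Integrating over $(0,t)$ therefore gives $t\mathcal I(t)\le C\epsilon k(1+t)+o(k)$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. □

**Lemma 10.** *Fix $M,\eta>0$. There is a finite set of polynomials in the variables $\xi_g$ such that, for large $k$, every $\phi_i$ with $\theta_i\le M$ is within $\eta$ in $L^2$ of a linear combination of them. The coefficients are bounded uniformly in $k$.*

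**Proof.** Write $\phi_i=\sum_a c_a(G)f_a(x)$, where the strings $a$ have length $k$. Only strings with at most $m=\lfloor M/\gamma_1\rfloor$ non-zero entries occur, and
$$\sum_a\|c_a\|^2=1,\qquad\sum_a\mathcal E(c_a)\le M.$$

Fix $a$, and call the sites with non-zero index *marked*. By invariance, $c_a$ depends only on the *layout*: the cyclic order and relative orientations of the marked sites, and the lengths of the gaps between them. Gaps longer than $R$ divide the marked sites into clusters. The *type* of a layout records only the internal layout of each cluster. Let $\Pi$ be conditional expectation given the type.

Fix $\epsilon\in(0,1)$ and define a Markov operator $K$ as follows. Make $D=\lceil\epsilon k\rceil$ uniform cuts, and remove the segments that contain marked sites. Reinsert them uniformly at random, keeping the cyclic arrangement of the other segments. This resamples $G$ given a $\sigma$-field containing $F_{k-D}$. So $K$ preserves the stationary law, and (3) and Lemma 7 give
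$$\|c_a-Kc_a\|^2\le\big\|c_a-\mathbb E[c_a\mid F_{k-D}]\big\|^2\le C\epsilon\,\mathcal E(c_a).$$

We next show that the law of the new layout depends almost entirely on the old type. With probability at least $1-m(1-\epsilon)^R-o(1)$, every gap longer than $R$ is cut and all removed segments have length at most $\sqrt k$. The clusters then break into pieces according to which short gaps are cut. The law of this set of gaps depends only on the type.

Given the removed segments, the cuts that do not border them are uniformly distributed over the remaining adjacencies. So, up to $o(1)$ in total variation, the segments are reinserted at independent uniform positions with independent uniform orientations. Shifting these positions by $O(\sqrt k)$, to allow for the unmarked ends of the segments, changes their law by $o(1)$.

The new layout is therefore within $\zeta=m(1-\epsilon)^R+o(1)$, in total variation, of a law determined by the type. On functions of the layout, $K-\Pi K$ thus has norm at most $4\zeta$ in $L^\infty$ and at most $2$ in $L^1$. By interpolation its $L^2$ norm is at most $\sqrt{8\zeta}$. Consequently
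$$\|c_a-\Pi c_a\|\le\|c_a-\Pi Kc_a\|\le\sqrt{C\epsilon\,\mathcal E(c_a)}+\sqrt{8\zeta}\,\|c_a\|.$$
Choose $\epsilon$ small and then $R$ large. Squaring and summing over $a$ shows that $\phi_i$ is within $\eta/2$ of $\sum_a(\Pi c_a)f_a$.

This last function is invariant and has norm at most $1$. Collecting its terms into orbits writes it as a combination of boundedly many mutually orthogonal functions
$$U=k^{-n/2}\sum g_1(X_{I_1})\cdots g_n(X_{I_n}).$$
Here $0\le n\le m$, the functions $g_j\in\mathcal W$ have bounded length, and the sum is over windows separated by gaps longer than $R$.

Expand any mixed moment of $U$ and the $\xi_g$ as in Lemma 2. Only pairings survive in the limit, and two windows from the same factor $U$ are never paired. This is the diagram formula for the Wick product of $Z_{g_1},\dots,Z_{g_n}$ [18, Chapter 3]. That Wick product is a product $p(Z)$ of monic Hermite polynomials in distinct coordinates. Hence $\|U-p(\xi)\|\to0$ and $\|U\|\to\|p(Z)\|\ge1$. The first limit gives the polynomials, and the second bounds the coefficients. □

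**Proof of Proposition 5.** Choose $u>0$ with $t_1-2u>T_*$. We have $\mathbb E_u(\log L_u)_+\le\mathcal I(u)+1$. By Lemma 9 and Markov's inequality, there are $b_k=o(k)$ such that
$$B=L_u\mathbf 1\{L_u\le e^{b_k}\}\quad\text{satisfies}\quad\epsilon_k:=\mathbb E_\infty[L_u-B]\to0.$$
Regard $B$ as an integral operator with respect to the stationary law. Since $0\le B\le L_u$,
$$\|B\phi_i\|\le1,\qquad\sum_i\|B\phi_i\|^2=\mathbb E_\infty B^2\le e^{b_k}.$$

For $t\in[t_1,t_2]$, compose $B$ with the transition operator for time $t-u$. The resulting kernel is
$$\tilde L_t(X,Y)=\sum_i e^{-(t-u)\theta_i}(B\phi_i)(X)\,\phi_i(Y),$$
and $\mathbb E_\infty|L_t-\tilde L_t|=\epsilon_k$. The terms of this sum are orthogonal under $\mathbb P_\infty$.

Apply Lemma 8 at time $t_1-2u$, and split the sum at $\delta k$. The terms with $\theta_i>M$ have total squared norm at most
$$Ce^{-2uM}+e^{b_k-2u\delta k}.$$
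This is as small as we wish when $M$, and then $k$, is large.

By Lemma 8 again, only boundedly many terms have $\theta_i\le M$. For each of them, the Cauchy–Schwarz inequality gives
$$\big\|e^{-u\theta_i}\phi_i-B\phi_i\big\|_{L^1}\le\mathbb E_\infty\big[(L_u-B)\,|\phi_i(Y)|\big]\le\sqrt{\epsilon_k}.$$
So we can fix $M$ such that, for large $k$ and all $t\in[t_1,t_2]$,
$$\mathbb E_\infty\Big|L_t-\sum_{\theta_i\le M}e^{-t\theta_i}\phi_i(X)\phi_i(Y)\Big|\le\eta/2.$$

By Lemma 10, these $\phi_i$ can be replaced by polynomials in $\xi$ at a further cost of at most $\eta/2$. Pass to a subsequence along which the number of terms is constant, and the eigenvalues and coefficients converge. The moments of the $\xi_g$ are bounded by Lemma 2, so the limiting values define the required $\Phi_t$. □
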